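\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Mb}{\mathcal{M}_c^\infty}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumptions}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\title[Exact rates for the critical log gas]{Exact relaxation rates for the log gas in the critical double-well potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how fast a one-dimensional mean-field log gas with compactly supported initial data approaches equilibrium in the potential $V(x)=\frac{x^4}{4}+c\frac{x^2}{2}$, at the critical value $c=-2$. Exponential stability, which is known for $c$ close to zero, fails at this value. We prove that the Wasserstein distance to equilibrium is either $O(t^{-5/2})$ or equivalent to $\kappa\,t^{-5/2}(\log t)^{10/3}$, with an explicit constant $\kappa$ independent of the initial data. The second alternative is generic: among the translates of any initial measure, exactly one escapes it. Symmetric data converge at the exact order $t^{-5/2}$, provided that $\int x^{-2}\mu_0(dx)\neq1$. Finally, we identify the optimal substitutes for the log-Sobolev and transportation inequalities near the critical equilibrium.
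\end{abstract}

\maketitle

\section{Introduction}

\subsection{Log gases in a double-well potential}
This paper is about lower bounds on the speed of convergence for the Fokker--Planck equation
\begin{equation}\label{eq:fp}
\partial_t\mu_t=\partial_x\left[\mu_t\left(\frac12V'-H\mu_t\right)\right],\qquad V(x)=\frac{x^4}{4}+c\frac{x^2}{2}.
\end{equation}
Here $\mu_t$ is a probability measure on $\R$ and $H\mu(x)=p.v.\int\frac{\mu(dy)}{x-y}$. This granular media equation is the gradient flow, for the Wasserstein distance $W_2$, of an entropy $\Sigma$ with dissipation $D$:
\[
\Sigma(\mu)=\frac12\int V\,d\mu-\frac12\iint\log|x-y|\,\mu(dx)\mu(dy),\qquad D(\mu)=\int\left|H\mu-\frac12V'\right|^2d\mu .
\]
We write $\mu_V$ for the minimizer of $\Sigma$ and set $\E(\mu)=\Sigma(\mu)-\Sigma(\mu_V)$.

For $c\ge0$, displacement convexity \cite{CMV,LP} gives exponential convergence to $\mu_V$ \cite{LLX}. Mustapha \cite[Theorems 1.9 and 1.10]{Mu} extended this to double wells through new HWI inequalities. Under moment conditions, he treats $c>-1/\sqrt6$ for symmetric data, $c>-1/(4\sqrt{17})$ for a fixed center of mass, and $|c|$ of order $10^{-9}$ without either assumption. Convergence without a rate was proved for all $c\ge-2$ by Donati-Martin, Groux and Ma\"ida \cite{DGM}. At $c=-2$ the equilibrium density
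\[
\rho_V(x)=\frac{1}{2\pi}x^2\sqrt{4-x^2}\,1_{[-2,2]}(x)
\]
vanishes at the origin, and for $c<-2$ its support splits. This is the phase transition of the quartic matrix model \cite{BI}.

We ask how far the stability theorems of \cite{Mu} can be pushed. For symmetric data, exponential convergence persists for every $c>-2$ (Remark \ref{rmk:sub}). Our purpose is to show that it stops at $c=-2$ and to find what replaces it. We are not aware of a published rate, upper or lower, at this value. Except in Remark \ref{rmk:sub}, we work under the following assumptions.

\begin{assump}\label{A}\
\begin{itemize}
\item[(A1)] $c=-2$, that is $V(x)=\frac{x^4}{4}-x^2$.
\item[(A2)] Initial data are probability measures with compact support.
\end{itemize}
\end{assump}

\subsection{Functional inequalities at the critical value}
Let $\Mb$ be the set of compactly supported probability measures with a bounded density.

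\begin{thm}\label{thm:ineq}
Suppose that (A1) holds. There exist $\epsilon_0,C>0$ such that every $\mu\in\Mb$ with $0<\E(\mu)\le\epsilon_0$ satisfies
\begin{equation}\label{eq:ineq}
\left(\frac{\E(\mu)}{|\log\E(\mu)|}\right)^{7/6}\le C\,D(\mu),\qquad
W_2(\mu,\mu_V)\le C\big(\E(\mu)\,|\log\E(\mu)|\big)^{5/12}.
\end{equation}
For each inequality, there is a sequence of measures with $\E\to0$ along which the two sides have the same order.
\end{thm}

In particular, an HWI inequality with remainder $-\lambda W_2^p$, $\lambda>0$, cannot hold near $\mu_V$ for any $p\le12/5$. By contrast, $W_1\le C\sqrt\E$ holds for very general potentials \cite{MM}.

\subsection{Exact rates of convergence}
The excess of mass in the right well is
\[
M(\mu)=\mu\big((0,\infty)\big)-\tfrac12 .
\]
With real cube roots, define
\[
I=\int_\R\big((p+1)^{1/3}-p^{1/3}\big)^2dp,\qquad \kappa=\left(\frac{I}{3\pi}\right)^{1/2}\left(\frac{2^{10}}{\sqrt3}\right)^{5/6}.
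\]

\begin{thm}\label{thm:main}
Under Assumptions \ref{A}, every solution of \eqref{eq:fp} is of exactly one of the following types.
\begin{enumerate}[(i)]
\item \emph{Fast}: for an absolute constant $C$ and all $t$ large enough,
\[
\E(\mu_t)\le Ct^{-6},\qquad W_2(\mu_t,\mu_V)\le Ct^{-5/2}.
\]
\item \emph{Slow}, with sign $+$ or $-$: as $t\to\infty$,
\[
\E(\mu_t)\sim\frac{2^{19}}{27}\frac{(\log t)^7}{t^6},\qquad
W_2(\mu_t,\mu_V)\sim\kappa\frac{(\log t)^{10/3}}{t^{5/2}},\qquad
M(\mu_t)\sim\pm\frac{2^{10}}{3\sqrt3\,\pi}\frac{(\log t)^4}{t^3}.
\]
\end{enumerate}
\end{thm}

We call an initial measure fast or slow according to the type of its solution. Write $\mu\preceq\nu$ if $\mu((x,\infty))\le\nu((x,\infty))$ for all $x$. The next result shows that slow data are the rule.

\begin{thm}\label{thm:generic}
Under Assumptions \ref{A}, the following holds.
\begin{enumerate}[(i)]
\item If $\mu_0\preceq\nu_0$ and $\mu_0\ne\nu_0$, then at most one of $\mu_0,\nu_0$ is fast.
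\item For every $A>0$, the slow data form a weakly open and dense subset of the probability measures on $[-A,A]$.
\item For every $\mu_0$ there is exactly one $a_*\in\R$ such that the translate of $\mu_0$ by $a_*$ is fast. Its translate by $a\neq a_*$ is slow, with the sign of $a-a_*$.
\end{enumerate}
\end{thm}

For example, every nontrivial translate of $\mu_V$ is slow, and its asymptotic distance to $\mu_V$ does not depend on the size of the translation. The symmetry assumptions of \cite{Mu} remove the logarithm, but they do not restore an exponential rate.

\begin{thm}\label{thm:sym}
Under Assumptions \ref{A}, every solution with a fixed center of mass is fast. If $\mu_0$ is symmetric and $\int x^{-2}\mu_0(dx)\in(0,\infty]$ differs from $1$, then
\[
\E(\mu_t)\asymp t^{-6},\qquad W_2(\mu_t,\mu_V)\asymp t^{-5/2}\qquad(t\to\infty).
\]
\end{thm}

\begin{rmk}\
\begin{enumerate}[(i)]
\item Theorem \ref{thm:sym} applies to the uniform measure on $[-1,1]$. Some exception is needed, since $\mu_V$ itself has $\int x^{-2}d\mu_V=1$. We prove no lower bound for the other fast solutions.
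\item The picture behind Theorem \ref{thm:main} is the following. A center of mass $4r^3$ perturbs the density by about $\frac{2r^3}{\pi x}$ for $r\ll|x|\ll1$, so that $M\approx\frac2\pi r^3\log\frac1r$. This mass has to cross a neck of width $r$ at the origin, which carries a flux $\frac{3\sqrt3}{4\pi}r^4$. Hence $r\approx\frac{8\log t}{\sqrt3\,t}$.
\item Several tools come from earlier work. The complex Burgers equation for log gases is classical \cite{RS,Ma}. The zeros of the polynomial attached to a stationary measure are the main tool of \cite{DGM}. Steady states with a flux, selected by a double zero in the upper half-plane, were found by Allez and Dumaz \cite{AD} for cubic potentials, and Lemma \ref{lem:root} is a variant of their argument. For the passage from \L ojasiewicz inequalities such as \eqref{eq:ineq} to upper bounds on rates, see \cite{BB}.
\end{enumerate}
\end{rmk}

Section \ref{s2} collects known facts and notation. Sections \ref{s3} to \ref{s6} prove Theorems \ref{thm:ineq} to \ref{thm:sym} in that order. Two technical lemmas are proved in the appendix.

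\section{Preliminaries and notations}\label{s2}
The letter $C$ and the symbol $O$ refer to absolute constants, unless a subscript indicates otherwise. The meaning of ``$t$ large'' may depend on the solutions under study.

A solution of \eqref{eq:fp} is a weakly continuous family such that, for smooth $f$,
\begin{equation}\label{eq:weak}
\frac{d}{dt}\int f\,d\mu_t=\frac12\iint\frac{f'(x)-f'(y)}{x-y}\mu_t(dx)\mu_t(dy)-\frac12\int V'f'\,d\mu_t .
\end{equation}
We use the following known properties, valid under Assumptions \ref{A}.
\begin{itemize}
\item[(P1)] The solution exists and is unique, and $W_2(\mu_t,\nu_t)\le e^{2t}W_2(\mu_0,\nu_0)$ \cite[Theorems 1.1 and 1.3]{LLX}.
\item[(P2)] For $t>0$, $\mu_t$ is supported in $[-K,K]$ and has a density bounded by $K(1+t^{-1/2})$, where $K$ depends only on an interval containing the support of $\mu_0$. For $0<s<t$, $\E(\mu_s)-\E(\mu_t)=\int_s^tD$. See \cite[Theorems 3.1, 5.2, Proposition 6.1]{BS} and \cite[Section 2.1]{DGM}.
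\item[(P3)] $W_2(\mu_t,\mu_V)\to0$ \cite[Theorem 1.1]{DGM}, hence $\E(\mu_t)\to0$ by (P2). Moreover $W_2(\mu_s,\mu_t)\le\int_s^t\sqrt D$ \cite[Theorem 8.3.1]{AGS}.
\item[(P4)] If $\mu_0\preceq\nu_0$, then $\mu_t\preceq\nu_t$ for all $t$ (see \cite{BDLL}).
\end{itemize}
Let us recall why (P4) holds. The system $\dot x_i=\frac1N\sum_{j\ne i}(x_i-x_j)^{-1}-\frac12V'(x_i)$ has no collisions because its energy decreases. It preserves the coordinatewise order because $\partial\dot x_i/\partial x_j>0$ for $j\neq i$. Its empirical measures have bounded moments and satisfy \eqref{eq:weak} up to an error of order $1/N$, so they converge to the unique solution.

\subsection{The entropy gap}
Let $\HH$ be the upper half-plane. For $\mu\in\Mb$ with density $\rho$, $r>0$ and $z\in\HH$, set
\[
\sigma=\rho-\rho_V,\qquad m=\int x\,d\mu,\qquad M_r=\frac1\pi\int\arctan\frac xr\,d\mu,\qquad u(z)=\int\frac{\sigma(x)}{z-x}dx .
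\]
We put $M_0=M$ and $R(z)=\frac{z^6}{4}-z^4$, so that $R=-\pi^2\rho_V^2$ on $[-2,2]$. For $w$ of integral zero, let
\[
\|w\|^2=-\iint\log|x-y|\,w(x)w(y)\,dx\,dy=\int_0^\infty|\hat w(\xi)|^2\frac{d\xi}{\xi},\qquad \hat w(\xi)=\int e^{-i\xi x}w(x)\,dx .
\]
Expanding $\Sigma$ around $\mu_V$ gives
\begin{equation}\label{eq:gap}
\E=\frac12\|\sigma\|^2+\int U\,d\mu,\qquad U(x)=1_{|x|>2}\int_2^{|x|}\sqrt R,\qquad (|x|-2)_+^2\le U\le R_+ .
\end{equation}
Let $[f]^2=\int|\xi||\hat f|^2d\xi$. This seminorm is invariant under dilations. Since $u(z)=-i\int_0^\infty e^{i\xi z}\hat\sigma\,d\xi$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dual}
\left|\int f\sigma\right|\le C[f]\sqrt\E,\qquad |u(z)|\le\frac{\sqrt\E}{\Im z}.
\end{equation}
Applying the first bound to a cut-off of $x$, and the second to $\partial_rM_r=\frac1\pi\Re u(ir)$, we get
\begin{equation}\label{eq:scales}
|m|\le C\sqrt\E\quad\text{if }\E\le1,\qquad |M_r-M_{r'}|\le\sqrt\E\,|\log(r/r')| .
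\end{equation}

\subsection{Characteristics}
Let $v=H\mu-\frac12V'$ be the velocity, and define on $\HH$
\[
Y(z)=\int\frac{\mu(dx)}{z-x}-\frac12V'(z),\qquad J(z)=\int\frac{v(x)\,\mu(dx)}{z-x}.
\]
Then $Y=Y_V+u$, where $Y_V(z)=-\frac12z^2\sqrt{z^2-4}$. On the imaginary axis,
\[
Y_V(iy)=ik(y),\qquad k(y)=y^2\sqrt{1+y^2/4}.
\]
Symmetrization gives $2\int\frac{H\mu(x)}{z-x}\mu(dx)=\big(\int\frac{\mu(dx)}{z-x}\big)^2$, and therefore
\begin{equation}\label{eq:loop}
Y(z)^2=R(z)-mz+2J(z)+2-\int x^2d\mu .
\end{equation}
Along a solution, \eqref{eq:weak} yields
\begin{equation}\label{eq:flux}
\partial_tY=-J',\qquad \frac{d}{dt}M_r=-\frac1\pi\Im J(ir).
\end{equation}
Thus $Y$ solves the complex Burgers equation
\begin{equation}\label{eq:burgers}
\partial_tY+YY'=\tfrac34z^5-2z^3-\tfrac12m(t),
\end{equation}
which holds up to $t=0$ by continuity. A \emph{characteristic} is a solution of $\dot z=Y_t(z)$ in $\HH$. Its acceleration $\ddot z$ is the right side of \eqref{eq:burgers}. We denote by $d_\HH$ the hyperbolic distance.

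\begin{lem}\label{lem:pick}
For every $\mu$, the function $Z=Y$ satisfies
\begin{equation}\label{eq:pick}
2\Re\frac{Z(z)-Z(w)}{z-w}-\frac{\Im Z(z)}{\Im z}-\frac{\Im Z(w)}{\Im w}\ge0,\qquad z\ne w\in\HH .
\end{equation}
Let $Z_t$ be any continuous family of holomorphic functions satisfying \eqref{eq:pick}. Then the solutions of $\dot z=Z_t(z)$ extend backward in time in $\HH$ as long as $Z_t$ is defined. For every $C^1$ curve $w$ in $\HH$ and $s\le t$,
\begin{equation}\label{eq:dist}
d_\HH(z(s),w(s))\le d_\HH(z(t),w(t))+\int_s^t\frac{|\dot w-Z(w)|}{\Im w}.
\end{equation}
\end{lem}

This is the infinitesimal form of the Schwarz--Pick lemma, as in the theory of holomorphic semigroups \cite{BP}.

\begin{proof}
The left side of \eqref{eq:pick} equals $\big|\frac1{z-x}-\frac1{\bar w-x}\big|^2$ for $Z=\frac1{z-x}$. It equals $0$ for $Z=z$, and $|z-\bar w|^2$ for $Z=-z^3$. This proves the first claim. The same expression is the logarithmic derivative of $|z-w|^2/(\Im z\Im w)$ when both points follow $Z$, so their hyperbolic distance does not decrease. This gives \eqref{eq:dist}. Taking $w$ constant shows that $z$ stays in a compact subset of $\HH$ on bounded backward time intervals.
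\end{proof}

\section{Proof of Theorem \ref{thm:ineq}}\label{s3}
We first show that, up to the dissipation, $\mu$ is determined by its center of mass. In the next two lemmas $\mu\in\Mb$, $|m|\le1$, and
\[
\Theta=D+|m|^{7/3},\qquad \psi(x)=\frac{1}{\pi x\sqrt{4-x^2}}\quad(0<|x|<2).
\]

\begin{lem}\label{lem:coercive}
We have $\displaystyle\int_{-2}^2\rho_V(\sigma-m\psi)^2+\int_\R|\sigma|^3+\int_\R R_+\rho\le C\Theta$.
\end{lem}

\begin{proof}
We have $\int(H\mu)^2d\mu=\frac{\pi^2}{3}\int\rho^3$ (see \cite{Vo}), and symmetrization gives $\int V'H\mu\,d\mu=\int x^2d\mu+\frac{m^2}2-1$. Hence $D=\frac{\pi^2}3\int\rho^3+\int R\rho+1-\frac{m^2}{2}$. Subtracting the same identity for $\mu_V$, we find
\begin{equation}\label{eq:identity}
D+\frac{m^2}{2}=\pi^2\int\Big(\rho_V\sigma^2+\frac{\sigma^3}{3}\Big)+\int R_+\rho .
\end{equation}
Since $2\pi^2\rho_V\psi=x$ and $\pi^2\int\rho_V\psi^2=\frac12$, we can complete the square:
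\begin{equation}\label{eq:square}
D=\pi^2\int_{-2}^2\Big(\rho_V(\sigma-m\psi)^2+\frac{\sigma^3}{3}\Big)+\int_{|x|>2}\Big(\frac{\pi^2}{3}\rho^3+(R-mx)\rho\Big).
\end{equation}

On $[-2,2]$ we have $\sigma_-\le\rho_V$. Distinguishing whether $\sigma_-\ge3|m\psi|$ or not, we get
\[
\sigma_-^3\le\tfrac94\rho_V(\sigma-m\psi)^2+g^3,\qquad g=\min(3|m\psi|,\rho_V).
\]
As $\frac13\sigma^3\ge\frac1{15}|\sigma|^3-\frac25\sigma_-^3$, the first integrand in \eqref{eq:square} is at least $\frac1{10}\rho_V(\sigma-m\psi)^2+\frac1{15}|\sigma|^3-g^3$. Splitting at distance $|m|^{1/3}$ from $0$ and at distance $|m|$ from $\pm2$ gives $\int g^3\le C|m|^{7/3}$.

For $|x|>2$, the function $(mx-R/2)_+$ vanishes unless $|x|\le2+|m|$, and it is at most $3|m|$. By Young's inequality, the second integral in \eqref{eq:square} is at least $\int_{|x|>2}(\frac{\pi^2}6\rho^3+\frac12R\rho)-C|m|^{5/2}$.
\end{proof}

\begin{lem}\label{lem:static}
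For all $z\in\HH$ and $r>0$, with $C_z$ locally bounded in $z$,
\begin{equation}\label{eq:uJ}
|u(z)|\le\frac{C\Theta^{3/7}}{\Im z},\qquad
|\Im J(ir)|+r|J'(rz)|\le C_z\sqrt{rD}\,\big(1+(\Theta/r^7)^{1/6}\big).
\end{equation}
If $0<\ell\le\frac12$, $\Theta\le\ell^7$ and $0\le r\le\ell$, then
\begin{equation}\label{eq:EM}
\sqrt\E=|m|\sqrt{\frac18\log\frac1\ell}+O(\ell^3),\qquad M_r=\frac{m}{2\pi}\log\frac1\ell+O(\ell^3).
\end{equation}
\end{lem}

\begin{proof}
We start with \eqref{eq:EM}. Write $\sigma=m\psi_\ell+w$ with $\psi_\ell=\psi1_{\ell<|x|<2}$. Both terms have integral zero. Set $\omega(x)=(x^2+\ell^2)|x^2-4|^{1/2}$. Lemma \ref{lem:coercive} gives
\[
\int w^2\omega\le C\ell^7 .
\]
Indeed, this is immediate on $\ell<|x|<2$. It follows from H\"older's inequality on $|x|\le\ell$, and from $2\rho^2\sqrt R\le\rho^3+R\rho$ on $|x|>2$.

We have $1/\omega\le C(x^2+\ell^2)^{-1}+C|x^2-4|^{-1/2}1_{1\le|x|\le3}$. Hence $\int1/\omega\le C/\ell$ and $\int|w|\le C\ell^3$. Moreover,
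\begin{equation}\label{eq:HS}
\|w\|^2=\iint\log\frac{\ell}{|x-y|}\,w(x)w(y)\le\left(\iint\frac{\log^2(\ell/|x-y|)}{\omega(x)\omega(y)}\right)^{1/2}\int w^2\omega\le C\ell^6 .
\end{equation}
In the last double integral, the product of the two terms centered at $0$ contributes $C\ell^{-2}$ by scaling, and the other products contribute $O(\ell^{-1}\log^2\ell)$.

The function $\psi_\ell$ differs from $\frac1{2\pi x}1_{\ell<|x|<2}$ by an odd function which is bounded in $L^{3/2}([-2,2])$, hence also for $\|\cdot\|$. The Fourier transform of $\frac1{2\pi x}1_{\ell<|x|<2}$ has modulus $\frac1\pi\big|\int_{\ell\xi}^{2\xi}\frac{\sin x}{x}dx\big|$. This is $O(\xi)$ for $\xi\le1$, it is $\frac12+O(\xi^{-1}+\ell\xi)$ for $1\le\xi\le1/\ell$, and it is $O(1/(\ell\xi))$ beyond. Consequently
\[
|\hat\psi_\ell|\le C,\qquad \|\psi_\ell\|=\frac12\sqrt{\log\frac1\ell}+O(1).
\]
Also, the integral of $\psi_\ell$ against $\frac1\pi\arctan\frac xr$, or against $1_{x>0}$, equals $\frac1{2\pi}\log\frac1\ell+O(1)$. Since $|m|\le\ell^3$ and $\int U\,d\mu\le C\ell^7$, we obtain \eqref{eq:EM} from \eqref{eq:gap}.

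We have also shown that $|\hat\sigma|\le C\ell^3$. With $\ell=\Theta^{1/7}$ this gives the bound on $u$ for $\Theta\le2^{-7}$. For larger $\Theta$, use $|u|\le2/\Im z$. Finally, Lemma \ref{lem:coercive} and H\"older's inequality give
\[
\int\frac{\mu(dx)}{(x^2+r^2)^2}\le\frac Cr\big(1+(\Theta/r^7)^{1/3}\big),
\]
and the bound on $J$ follows by the Cauchy--Schwarz inequality in $L^2(\mu)$.
\end{proof}

The next lemma says that a nonzero center of mass forces a flux through the origin.

\begin{lem}\label{lem:root}
Let $a\in\R$ and $\Gamma\in\C$. If $\Gamma-z^4-4az$ has a holomorphic square root on $\HH$, then $\Im\Gamma=\frac{3\sqrt3}{2}a|a|^{1/3}$.
\end{lem}

\begin{proof}
The four roots have sum zero, and so do their squares. If no root lies in $\HH$, they are all real, hence all zero, and $a=\Gamma=0$. Otherwise, a root $z_0\in\HH$ has even multiplicity. Then $z_0^3=-a$, so $\Im z_0=\frac{\sqrt3}2|a|^{1/3}$ and $\Gamma=3az_0$.
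\end{proof}

\begin{prop}\label{prop:mass}
There exist $\epsilon_0,\ell_0>0$ such that $|m|\le CD^{3/7}$ for all $\mu\in\Mb$ with $\E\le\epsilon_0$. For such measures, \eqref{eq:uJ} holds with $D$ in place of $\Theta$, and \eqref{eq:EM} holds whenever $0<\ell\le\ell_0$, $D\le\ell^7$ and $0\le r\le\ell$.
\end{prop}

\begin{proof}
Suppose that the first claim fails. By \eqref{eq:scales} and reflection, there are measures with $m_n=4r_n^3>0$, $r_n\to0$ and $D_n=o(r_n^7)$. By \eqref{eq:uJ}, the functions $Z_n(z)=r_n^{-2}Y_n(r_nz)$ are locally bounded in $\HH$, so a subsequence converges to a holomorphic function $Z$. By \eqref{eq:loop},
\[
Z_n^2-\tfrac14r_n^2z^6+z^4+4z=2r_n^{-4}J_n(r_nz)+\text{a real constant}.
\]
By \eqref{eq:uJ}, the derivative of the right side tends to $0$, and so does its imaginary part at $i$. Thus $Z^2+z^4+4z$ is a real constant, which contradicts Lemma \ref{lem:root}.

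We now have $\Theta\le CD$. The other claims follow from Lemma \ref{lem:static}, applied with a fixed multiple of $\ell$.
\end{proof}

It remains to relate the entropy to the Wasserstein distance. The proof of the next lemma is in Appendix \ref{appA}.

\begin{lem}\label{lem:W}
Let $\mu\in\Mb$ with $\E$ small, and set $\Delta=(\E|\log\E|)^{1/2}$. Then $|M|\le C\Delta$ and $W_2(\mu,\mu_V)\le C\Delta^{5/6}$. Suppose that, along a sequence with $\E\to0$, there are numbers $\lambda$ with $\lambda^3\asymp\Delta$ and $M_\lambda\sim\frac{\lambda^3}{3\pi}$. Then
\[
M\sim\frac{\lambda^3}{3\pi},\qquad W_2(\mu,\mu_V)^2\sim\frac{I}{3\pi}\lambda^5 .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
The second inequality is contained in Lemma \ref{lem:W}. For the first one, define $\ell$ by $\ell^6=\delta\E/|\log\E|$, with $0<\delta<1$. If $D\le\ell^7$, then Proposition \ref{prop:mass} gives
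\[
\E\le C\ell^6\log\frac1\ell\le C\delta(1+|\log\delta|)\,\E ,
\]
which is absurd for a small absolute constant $\delta$.

For optimality, take a slow solution. Its existence follows from Theorems \ref{thm:main} and \ref{thm:generic}, whose proofs do not use the present claim. Along it, the two sides of the second inequality have the same order. Each interval $[t,2t]$ contains a time at which $D\le\E(\mu_t)/t\asymp(\log t/t)^7$. At such times the two sides of the first inequality have the same order.
\end{proof}

\begin{rmk}\label{rmk:sub}
For $c>-2$, identity \eqref{eq:identity} and the expansion of $\E$ in \eqref{eq:gap} still hold, with $R=(\frac{x^2}2+b)^2(x^2-a^2)$ and $a,b>0$ as in \cite[Equation (7)]{DGM}. If $m=0$, then \eqref{eq:identity} and $\sigma\ge-\rho_V$ give $\int\sigma^2|R|^{1/2}+\int R_+\rho\le CD$. Estimate \eqref{eq:HS} with $\ell=1$ and $\omega=|R|^{1/2}$, together with $U\le C_cR_+$, yields $\E\le C_cD$. So compactly supported symmetric data converge exponentially for every $c>-2$. By Theorem \ref{thm:sym}, this range cannot be extended to $c=-2$.
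\end{rmk}

\section{Proof of Theorem \ref{thm:main}}\label{s4}
The estimates above bound the flux through the origin, but do not give its value. To find it, we show that the gas near the origin is in a steady state most of the time.

\subsection{A Liouville theorem}

\begin{lem}\label{lem:liouville}
Let $a\in\R$. Let $Z_s(z)$ be $C^1$ on $(-\infty,0]\times\HH$ and holomorphic in $z$. Suppose that $Z_s$ satisfies \eqref{eq:pick} and
\[
\partial_sZ+ZZ'=-2z^3-2a .
\]
Then $Z_0(z)^2+z^4+4az$ is a constant, with imaginary part $\frac{3\sqrt3}{2}a|a|^{1/3}$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:root}, it is enough to show that this function is constant. Suppose that it is not. Its range then contains a disc $B$ of values $\Gamma$ for which $\Gamma-z^4-4az$ has simple roots.

Let $\Gamma\in B$ be the value at a point $z_0$. By Lemma \ref{lem:pick}, the characteristic with $z(0)=z_0$ stays in $\HH$ for all $s\le0$. It solves $\ddot z=-2z^3-2a$, so $(z,p)=(z,\dot z)$ moves on the curve
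\[
p^2=\Gamma-z^4-4az .
\]
The form $dz/p$ identifies the compactification of this curve with a torus $\C/\Lambda_\Gamma$, on which the motion is the translation by real numbers. If $\Lambda_\Gamma\cap\R=\{0\}$, every half-orbit is dense, and $z(s)$ enters the lower half-plane. Hence $\Lambda_\Gamma$ contains a nonzero real number for every $\Gamma\in B$.

The nonzero periods $\oint dz/p$ form a countable family of holomorphic functions on $B$. One of them is real on a set of positive area, so it is a nonzero constant. Continue it analytically along a path of regular values which ends with a ray going to infinity. The substitution $z=\Gamma^{1/4}\zeta$ turns it into
\[
\Gamma^{-1/4}\oint\big(1-\zeta^4-4a\Gamma^{-3/4}\zeta\big)^{-1/2}d\zeta ,
\]
over a cycle which is eventually fixed. This tends to $0$, a contradiction.
\end{proof}

\subsection{The slow time scale}
Let $\epsilon_1\le\epsilon_0$ be a small constant, to be fixed later. We say that $t>0$ is a \emph{trapping time} if
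\begin{equation}\label{eq:trap}
0<\E(\mu_t)\le\epsilon_1\quad\text{and}\quad D(\mu_t)\le\eta\,\E(\mu_t)^{7/6}.
\end{equation}
At such a time, \eqref{eq:EM} applies with $\ell^3=\eta^{3/7}\sqrt\E$. We fix the absolute constant $\eta>0$ so small that it gives
\begin{equation}\label{eq:attrap}
\frac12\sqrt\E\le|m|\sqrt{\frac18\log\frac1\ell}\le\frac32\sqrt\E,\qquad M_r=\frac m{2\pi}\log\frac1\ell+O(\sqrt\E)\quad(0\le r\le\ell).
\end{equation}
In particular $m\neq0$, and $M$ has the sign of $m$ if $\epsilon_1$ is small. We call this sign the sign of the trapping time.

When $\E(\mu_t)$ is small and positive, define a small length $r(t)$ and a time scale $T(t)$ by
\[
\E(\mu_t)=2r(t)^6L(t),\qquad L(t)=\log\frac1{r(t)},\qquad T(t)=\frac{L(t)}{r(t)} .
\]
The function $T$ is nondecreasing.

\begin{prop}\label{prop:slow}
Consider a sequence of solutions, with trapping times $t_n$ of sign $+$ at which $\E\to0$. Let $T_n=T(t_n)$. Along a subsequence, there is $b\in[1,2]$ such that, for $t=t_n+\tau T_n$ and locally uniformly in $\tau\in(0,\infty)$,
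\begin{equation}\label{eq:slow}
\frac{T(t)}{T_n}\to b+\frac{\sqrt3}{8}\tau,\qquad \frac{M_{r(t)}(\mu_t)}{r(t)^3L(t)}\to\frac2\pi .
\end{equation}
For large $n$ in this subsequence, $[t_n+T_n,t_n+2T_n]$ contains a trapping time of sign $+$.
\end{prop}

\begin{proof}
Write $r=r(t_n)$ and $L=L(t_n)$. For $\tau\ge0$, evaluate the following quantities at time $t_n+\tau T_n$:
\[
d_n=\frac{D}{r^7},\qquad e_n=\frac{\E}{2r^6L},\qquad a_n=\frac{m}{4r^3},\qquad X_n=\frac{\pi M_r}{2r^3L}.
\]

\emph{Step 1: compactness.} By (P2), \eqref{eq:flux} and Proposition \ref{prop:mass},
\begin{equation}\label{eq:budget}
\int_0^\infty d_n\,d\tau\le2,\qquad |a_n|\le Cd_n^{3/7},\qquad X_n'=-\frac{\Im J(ir)}{2r^4},\qquad|X_n'|\le C(1+d_n^{2/3}).
\end{equation}
For $K\ge1$, \eqref{eq:EM} with $\ell=K^{1/7}r$ gives
\begin{equation}\label{eq:good}
X_n=a_n+O_K(L^{-1}),\qquad\sqrt{e_n}=|a_n|+O_K(L^{-1/2})\qquad\text{on }\{d_n\le K\}.
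\end{equation}
At $\tau=0$ we use \eqref{eq:attrap}, in which $\ell\asymp rL^{1/6}\ge r$. It shows that $X_n(0)=a_n(0)+o(1)$ and $\frac12-o(1)\le a_n(0)\le\frac32+o(1)$.

By \eqref{eq:budget}, $X_n'$ is locally bounded in $L^{3/2}$. So a subsequence of $X_n$ converges, locally uniformly on $[0,\infty)$, to a continuous function $X$. The set $\{d_n>K\}$ has measure at most $2/K$, so \eqref{eq:good} shows that $e_n\to X^2$ locally in measure. Since $e_n$ is nonincreasing, the convergence is locally uniform on $(0,\infty)$. As $e_n\le1$, we have $X(0)\in[\frac12,1]$.

\emph{Step 2: the flux at good times.} Extend $d_n$ by zero to $\tau<0$. Let $G_{n,K}$ be the set of $\tau\in[1/K,K]$ at which $d_n$ and its Hardy--Littlewood maximal function are both at most $K$. We claim that, for fixed $K$,
\begin{equation}\label{eq:claim}
\sup_{G_{n,K}}\Big|X_n'+\frac{3\sqrt3}{8}X|X|^{1/3}\Big|\to0 .
\end{equation}
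It is enough to consider $\tau_n\in G_{n,K}$ with $\tau_n\to\tau$, and to argue along subsequences.

For $s\in\R$, evaluate $Z_{n,s}(z)=r^{-2}Y(rz)$ at the slow time $\tau_n+s/L$. Let $\tilde d_n(s)$ and $\tilde a_n(s)$ be the values of $d_n$ and $a_n$ at that time. Equation \eqref{eq:burgers} becomes
\begin{equation}\label{eq:resc}
\partial_sZ_n+Z_nZ_n'=\tfrac34r^2z^5-2z^3-2\tilde a_n(s).
\end{equation}
We have $\tilde d_n(0)\le K$ and $\int_{-S}^S\tilde d_n\le2KS$ for every $S$. By \eqref{eq:flux} and \eqref{eq:uJ}, the functions $Z_{n,0}$ are locally bounded and $|\partial_sZ_n|\le C_z(1+\tilde d_n^{2/3})$. So a subsequence of $Z_n$ converges locally uniformly on $\R\times\HH$ to a function $Z$, which satisfies \eqref{eq:pick}.

By \eqref{eq:good} and the uniform convergence of $X_n$, the function $\tilde a_n$ converges locally in measure to the constant $a=X(\tau)$. It is locally bounded in $L^{7/3}$, so it converges in $L^1_{loc}$. Passing to the limit in the time integral of \eqref{eq:resc}, we see that $Z$ satisfies the assumptions of Lemma \ref{lem:liouville}. By \eqref{eq:loop} and \eqref{eq:budget},
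\[
X_n'(\tau_n)=-\tfrac14\Im\big(Z_{n,0}(i)^2+4i\,a_n(\tau_n)\big)\to-\tfrac{3\sqrt3}{8}a|a|^{1/3}.
\]
This proves \eqref{eq:claim}.

\emph{Step 3: conclusion.} By the maximal inequality, $[0,K]\setminus G_{n,K}$ has measure at most $C/K$. By \eqref{eq:budget}, the integral of $|X_n'|$ over this set is at most $CK^{-1/3}$. Letting $n\to\infty$ and then $K\to\infty$, we find $X'=-\frac{3\sqrt3}8X|X|^{1/3}$. Hence
\[
X(\tau)=\Big(b+\frac{\sqrt3}8\tau\Big)^{-3},\qquad b=X(0)^{-1/3}\in[1,2].
\]
From $e_n\to X^2$ we get $r(t)/r\to X^{1/3}$, which gives the first limit in \eqref{eq:slow}. The second one follows from $X_n\to X$, because $M_{r(t)}-M_r=o(r^3L)$ by \eqref{eq:scales}.

Finally, there is $\tau\in[1,2]$ with $d_n(\tau)\le2$. At that time $D\le2r^7$ and $\E^{7/6}\asymp r^7L^{7/6}$, and $m>0$ by \eqref{eq:good}. So it is a trapping time of sign $+$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
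We fix $\epsilon_1$ so small that, for every solution, each trapping time $t$ is followed by a trapping time of the same sign in $[t+T(t),t+2T(t)]$. If this were impossible, we would obtain, after reflection, a sequence contradicting the last claim of Proposition \ref{prop:slow}.

Suppose first that the solution has no trapping time. As long as $0<\E\le\epsilon_1$, we then have
\begin{equation}\label{eq:fast}
\frac{d}{dt}\E^{-1/6}\ge\frac\eta6 .
\end{equation}
Hence $\E(\mu_t)\le Ct^{-6}$ for large $t$. By (P2) and (P3), $W_2(\mu_t,\mu_{2t})\le\sqrt{t\,\E(\mu_t)}\le Ct^{-5/2}$. Summing over dyadic times shows that the solution is fast.

Suppose now that there is a trapping time $t_0$. By reflection, we may assume that its sign is $+$. We obtain trapping times $t_j\to\infty$ of sign $+$ with
\[
T(t_j)\le t_{j+1}-t_j\le2T(t_j).
\]
Proposition \ref{prop:slow} applies to every subsequence of $(t_j)$. It gives $T(t_{j+1})\le3T(t_j)$ for large $j$, so $[t_{j+1},t_{j+2}]\subset t_j+[1,8]\,T(t_j)$. The constant $b$ cancels in differences. Therefore, uniformly for $t\in[t_{j+1},t_{j+2}]$,
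\[
T(t)-T(t_{j+1})=\frac{\sqrt3}{8}(t-t_{j+1})+o(t_{j+1}-t_j),\qquad M_{r(t)}(\mu_t)\sim\frac2\pi r(t)^3L(t).
\]
Summing the first relation over $j$ gives $T(t)\sim\frac{\sqrt3}8t$, that is
\[
r(t)\sim\frac{8\log t}{\sqrt3\,t},\qquad L(t)\sim\log t .
\]
This is the claimed asymptotic for $\E=2r^6L$.

Set $\lambda^3=6r^3L\sim\frac{2^{10}}{\sqrt3}t^{-3}(\log t)^4$. Then $\lambda^3\asymp(\E|\log\E|)^{1/2}$. By \eqref{eq:scales}, $M_\lambda-M_r=O(r^3\sqrt L\log L)$, so $M_\lambda\sim\frac{\lambda^3}{3\pi}$. Lemma \ref{lem:W} gives the asymptotics of $M$ and $W_2$. Thus the solution is slow, with the sign of its trapping time.
\end{proof}

\section{Proof of Theorem \ref{thm:generic}}\label{s5}
We will show that two distinct ordered fast solutions must differ by a mass at least $\epsilon t^{-3}$, with $\epsilon$ absolute, whereas every fast solution has an excess of mass $O(t^{-3})$. These two facts leave no room for a long chain of fast solutions. We need an estimate on characteristics, proved in Appendix \ref{appB}.

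\begin{lem}\label{lem:char}
Consider a fast solution and $K\ge2$. For large $t$, the characteristic with $z(t)=i/t$ satisfies $d_\HH(z(s),i/s)\le C\log K$ on $[t/K,t]$, and
\[
s|z(s)|\le C,\qquad s\Im z(s)\ge\frac1{3K^2}\qquad\text{at }s=t/K .
\]
The constant $C$ does not depend on $K$.
\end{lem}

\begin{prop}\label{prop:sep}
There is an absolute constant $\epsilon>0$ with the following property. If $\mu_0\preceq\nu_0$ are distinct and both fast, then $M_{1/t}(\nu_t)-M_{1/t}(\mu_t)\ge\epsilon t^{-3}$ for large $t$.
\end{prop}

\begin{proof}
By (P4), $F_t(x)=(\nu_t-\mu_t)((x,\infty))$ is nonnegative. Its integral $\beta(t)$ is the difference of the centers of mass. We have $\dot\beta=-\frac12\int V''F$ and the supports are bounded, so $\beta$ stays positive. Define on $\HH$
\[
S_t(z)=\int\frac{F_t(x)}{x-z}dx,\qquad h_t=\Im S_t>0,\qquad P(t)=h_t(i/t).
\]
Then $P(t)=\pi\big(M_{1/t}(\nu_t)-M_{1/t}(\mu_t)\big)$, $S'=Y_\nu-Y_\mu$ and $|S'|\le h/\Im z$. Since $\partial_tS=J_\mu-J_\nu$, identity \eqref{eq:loop} gives
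\begin{equation}\label{eq:h}
\partial_th=-\Im(\widetilde YS')-\tfrac12\beta\Im z,\qquad\widetilde Y=\tfrac12(Y_\mu+Y_\nu).
\end{equation}
Both solutions are fast, so \eqref{eq:dual} gives, for large $t$,
\begin{equation}\label{eq:close}
|\widetilde Y-Y_V|\le\frac{Ct^{-3}}{\Im z}.
\end{equation}

\emph{Step 1: doubling.} For $y>0$, put
\[
Q=\int\frac{F\,dx}{x^2+y^2}=\frac{h(iy)}{y},\qquad N=\int\frac{2y^2F\,dx}{(x^2+y^2)^2}=-y\partial_yQ,\qquad B=\int\frac{2xyF\,dx}{(x^2+y^2)^2}.
\]
Then $S'(iy)=Q-N+iB$, and
\[
0\le N\le2Q,\qquad|y\partial_yN|\le2N,\qquad|B|\le Q,\qquad|y\partial_yB|\le3Q .
\]
Write $\widetilde Y(iy)=y(\gamma+i\alpha)$ with $\alpha,\gamma$ real. By \eqref{eq:close} and Cauchy's estimate, there are absolute constants $\Lambda\ge1$ and $y_0\in(0,1)$ such that, for $\Lambda/t\le y\le y_0$,
\[
|\alpha-y|,\ |y\partial_y\alpha-y|,\ |\gamma|,\ |y\partial_y\gamma|\le\frac y{20}.
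\]
Equation \eqref{eq:h} reads $\partial_tQ=-\alpha(Q-N)-\gamma B-\beta/2$. Applying $-y\partial_y$ removes $\beta$. In the above range of $y$, we obtain
\begin{equation}\label{eq:QN}
\partial_tQ\le2yQ,\qquad\partial_tN\ge y\left(\tfrac12Q-5N\right).
\end{equation}
Hence $\partial_t(N/Q)\ge y(\frac12-7N/Q)$. For $2\Lambda/t\le y\le y_0$, we integrate this over $[t-1/y,t]$ and get $N\ge Q/15$ at time $t$.

This has two consequences. First, $y^{1/15}Q$ is nonincreasing in $y$ on $[2\Lambda/t,y_0]$. Second, by \eqref{eq:QN}, the value of $Q$ at $y=2\Lambda/t$ changes by a bounded factor, in either direction, during $[t,2t]$. Together with Harnack's inequality, this gives
\begin{equation}\label{eq:doubling}
C^{-1}P(t)\le P(s)\le CP(t),\qquad h_s(iy)\le CP(t)(ty)^{14/15},
\end{equation}
for $t\le s\le2t$ and $2\Lambda/t\le y\le y_0$.

\emph{Step 2: the term $\beta$ is negligible.} At $z=iy$ and time $s\in[t,2t]$, \eqref{eq:h} and \eqref{eq:close} give
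\[
\frac{\beta y}{2k(y)}\le-\frac{\partial_sh}{k(y)}-\partial_yh+\frac{Ch}{t^3y^4}.
\]
Integrate over $[t,2t]\times[2\Lambda/t,y_0]$, and discard the negative boundary terms. By \eqref{eq:doubling}, each of the three terms on the right contributes at most $CtP(t)$. Since $y/k(y)\asymp1/y$, we find
\begin{equation}\label{eq:beta}
\int_t^{2t}\beta(s)\,ds\le\frac{CtP(t)}{\log t}.
\end{equation}

\emph{Step 3: growth.} Fix $K\ge2$, and let $z(s)$ be the characteristic of $(\mu_s)$ with $z(t)=i/t$. As $\widetilde Y=Y_\mu+S'/2$, equation \eqref{eq:h} gives
\[
\frac{d}{ds}h_s(z(s))=-\tfrac12\Im\big(S_s'(z(s))^2\big)-\tfrac12\beta(s)\Im z(s).
\]
By Lemma \ref{lem:char}, Harnack's inequality and \eqref{eq:doubling}, we have $|S_s'(z(s))|\le C_KtP(t)$ and $\Im z(s)\le C_K/t$ on $[t/K,t]$. With \eqref{eq:beta}, this yields
\[
h_{t/K}\big(z(t/K)\big)\le P(t)\Big(1+C_Kt^3P(t)+\frac{C_K}{\log t}\Big).
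\]
In the other direction, $|x-z|^2\le2(1+s^2|z|^2)(x^2+s^{-2})$ implies
\[
h_s(z)\ge\frac{s\Im z}{2(1+s^2|z|^2)}P(s).
\]
By Lemma \ref{lem:char}, $h_{t/K}(z(t/K))\ge P(t/K)/(C_1K^2)$ for an absolute constant $C_1\ge1$.

Choose $K=4C_1$ and $\delta=1/(2C_K)$, and let $g(t)=t^3P(t)$. We have shown that, for all $t$ larger than some $t_0$,
\[
g(t)\le\delta\quad\Longrightarrow\quad g(t/K)\le\tfrac12g(t).
\]
If $g(t)\le\delta$ for arbitrarily large $t$, iteration gives $\inf_{[t_0/K,t_0]}g=0$. This is impossible, as $g$ is continuous and positive. The proposition follows with $\epsilon=\delta/\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
(i) For a fast solution and large $t$, \eqref{eq:flux} and Proposition \ref{prop:mass} give
\[
|M_{1/t}(\mu_{2t})-M_{1/t}(\mu_t)|\le Ct^{-4}\int_t^{2t}\big(1+t^7D(\mu_s)\big)ds\le Ct^{-3}.
\]
By \eqref{eq:scales}, $|M_{1/(2t)}(\mu_{2t})-M_{1/t}(\mu_{2t})|\le Ct^{-3}$. By \eqref{eq:scales} and (P3), $M_{1/t}(\mu_t)\to0$. Summing over dyadic times, we obtain
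\begin{equation}\label{eq:room}
|M_{1/t}(\mu_t)|\le Ct^{-3}\qquad\text{for large }t .
\end{equation}

Suppose that $\mu_0\preceq\nu_0$ are distinct and fast. The measures $(1-\frac jn)\mu_0+\frac jn\nu_0$, $0\le j\le n$, form a strictly increasing chain. By (P4) and Lemma \ref{lem:W}, their solutions satisfy $M=O(t^{-3}\sqrt{\log t})$. So none of them is slow, and they are all fast. Adding the $n$ inequalities of Proposition \ref{prop:sep} and using \eqref{eq:room}, we get $n\epsilon\le2C$. This is false for large $n$.

(ii) Let $\mu_0$ be slow, say with sign $+$. For $t_0$ large,
\[
\E(\mu_{t_0})<\epsilon_1,\qquad\E(\mu_{2t_0})>\Big(\frac6{\eta t_0}\Big)^6,\qquad\min_{[t_0,2t_0]}M(\mu_t)>0 .
\]
By (P1) and (P2), these inequalities persist for all initial data on $[-A,A]$ that are weakly close to $\mu_0$. By \eqref{eq:fast}, the first two force a trapping time in $[t_0,2t_0]$. By the third, its sign is $+$. So the slow data of each sign form an open set.

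If $\mu_0$ is fast, the measures $(1-\theta)\mu_0+\theta\delta_{\pm A}$, $0<\theta<1$, are comparable to $\mu_0$. For at least one choice of sign they differ from $\mu_0$, and they are then slow by (i). This proves density.

(iii) Let $\Omega_\pm$ be the set of $a$ for which the translate of $\mu_0$ by $a$ is slow with sign $\pm$. These two sets are open and disjoint. For large $a$ the translate dominates $\mu_V$, so $M\ge0$ at all times and $a\notin\Omega_-$. In the same way, $\Omega_+\neq\R$. Since $\R$ is connected, some $a_*$ lies in neither set, and the corresponding translate is fast. All other translates are slow by (i), and (P4) determines their signs.
\end{proof}

\section{Proof of Theorem \ref{thm:sym}}\label{s6}
\begin{proof}[Proof of Theorem \ref{thm:sym}]
A fixed center of mass is zero by (P3). Then \eqref{eq:attrap} rules out trapping times, and the solution is fast.

Let $\mu_0$ be symmetric. The solution stays symmetric, so $m=0$ and the imaginary axis is invariant under the characteristics. A characteristic $iy(t)$ satisfies
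\[
\ddot y=2y^3+\tfrac34y^5=k(y)k'(y),\qquad u_t(iy)=i\big(\dot y-k(y)\big).
\]
Its initial velocity is $\dot y(0)=y(0)\,\phi(y(0))$, where
\[
\phi(y)=1+\frac{y^2}2-\int\frac{\mu_0(dx)}{x^2+y^2}.
\]
It exists as long as the solution of this second order equation stays in $(0,\infty)$. By assumption, $\phi(0+)\neq0$. We claim that for large $t$ there is $y\asymp1/t$ with $|u_t(iy)|\asymp t^{-2}$.

If $\phi(0+)<0$, the intermediate value theorem gives a starting point with $\dot y(0)=-k(y(0))$. Then $\dot y=-k(y)$ at all times. Hence $y(t)\sim1/t$ and $|u_t(iy(t))|\sim2t^{-2}$.

If $\phi(0+)>0$, start from $y(0)=t^{-2}/\phi(0+)$. As $t\to\infty$, the function $\tau\mapsto ty(t\tau)$ converges in $C^1([0,1])$ to the solution of $\ddot\chi=2\chi^3$, $\chi(0)=0$, $\dot\chi(0)=1$. This solution satisfies $\dot\chi=\sqrt{1+\chi^4}$, and it is finite on $[0,1]$ because $\int_0^\infty(1+x^4)^{-1/2}dx>1$. Since $\dot\chi(1)>\chi(1)^2>0$, the claim follows.

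Now \eqref{eq:dual} gives the lower bound on $\E(\mu_t)$. For $W_2$, take $f(x)=(x^2+y^2)^{-1}$. By symmetry $|u_t(iy)|=y|\int f\sigma|$, and
\[
|f(x)-f(x')|\le\frac{|x-x'|}{2y}\big(f(x)+f(x')\big).
\]
Integrating against an optimal coupling gives
\[
2|u_t(iy)|\le W_2(\mu_t,\mu_V)\big(\|f\|_{L^2(\mu_t)}+\|f\|_{L^2(\mu_V)}\big).
\]
We have $\int f^2d\mu_V\le C/y$, and $|\int f^2\sigma|\le Cy^{-4}t^{-3}$ by \eqref{eq:dual}. So both norms are $O(\sqrt t)$, and $W_2(\mu_t,\mu_V)\ge t^{-5/2}/C$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:W}}\label{appA}
\begin{proof}
Let $\Phi,\Phi_V$ be the distribution functions of $\mu,\mu_V$, and $q,q_V$ their quantile functions. For $|x|\le2$, approximate $1_{(x,\infty)}$ by piecewise linear functions $f$ that rise on $[x-\E,x]$ or on $[x,x+\E]$, and return to $0$ on $[3,4]$. We have $|\hat f|\le C\min(1,|\xi|^{-1},\E^{-1}\xi^{-2})$, so $[f]^2\le C|\log\E|$. Since $\rho_V\le1$ and $\mu(|x|>3)\le\E$, estimate \eqref{eq:dual} gives
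\[
\sup|\Phi-\Phi_V|<\Delta',\qquad\Delta'=C\Delta .
\]
In particular $|M|\le C\Delta$.

Let $\bar q$ be the projection of $q$ on $[-2,2]$. By \eqref{eq:gap}, $\|q-\bar q\|_{L^2(0,1)}\le\sqrt\E$. Extend $q_V$ by constants outside $[0,1]$. As $q_V'(p)\le C|p-\frac12|^{-2/3}+C(p(1-p))^{-1/3}$, we obtain
\begin{equation}\label{eq:dom}
|\bar q(p)-q_V(p)|\le q_V(p+\Delta')-q_V(p-\Delta')\le\frac{C\Delta}{(|p-\frac12|+\Delta)^{2/3}}+\frac{C\Delta}{(p(1-p))^{1/3}} .
\end{equation}
The two terms have $L^2$ norms $O(\Delta^{5/6})$ and $O(\Delta)$. Since $W_2(\mu,\mu_V)=\|q-q_V\|_{L^2(0,1)}$, the upper bound follows.

Consider now a sequence as in the statement, and note that $\sqrt\E=o(\lambda^3)$. Let $f$ be a Lipschitz function equal to $\pm\frac12$ near $\pm\infty$. Then $f-\frac1\pi\arctan$ belongs to $H^1(\R)$. By \eqref{eq:dual} and dilation invariance,
\[
\int f(x/\lambda)\sigma(x)\,dx=M_\lambda+O_f(\sqrt\E)\sim\frac{\lambda^3}{3\pi}.
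\]
We bound a step function from above and below by such functions, and use $\rho_V(x)\sim x^2/\pi$. This gives, for each $x\in\R$,
\[
\Phi(\lambda x)=\frac12+\frac{\lambda^3}{3\pi}\big(x^3-1+o(1)\big).
\]
The case $x=0$ is the claim on $M$. Inverting, we find for each $p\in\R$
\[
\lambda^{-1}(\bar q-q_V)\Big(\frac12+\frac{\lambda^3p}{3\pi}\Big)\to(p+1)^{1/3}-p^{1/3}.
\]
By \eqref{eq:dom}, the left side is dominated by a multiple of $(1+|p|)^{-2/3}$ as long as its argument lies in $[\frac14,\frac34]$. The rest of $(0,1)$ contributes $O(\Delta^2)=o(\lambda^5)$ to $\|\bar q-q_V\|_{L^2}^2$. Dominated convergence concludes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:char}}\label{appB}
\begin{proof}
For large $s$ we have $|Y_s(i/s)|\le Cs^{-2}$ by \eqref{eq:dual}. So \eqref{eq:dist} with $w(s)=i/s$ gives $d_\HH(z(s),i/s)\le C\log(t/s)$. This proves the first claim.

Set $\zeta_t(\tau)=tz(t\tau)$. On each interval $[\tau_0,1]$, and for large $t$, these curves stay in a fixed compact subset of $\HH$. They satisfy $\zeta_t(1)=i$, $|\dot\zeta_t(1)|\le C$ and
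\[
\ddot\zeta_t=\tfrac34t^{-2}\zeta_t^5-2\zeta_t^3-\tfrac12t^3m(t\tau).
\]
The last term tends to $0$ in $L^1([\tau_0,1])$. Indeed, it is bounded by \eqref{eq:scales}. Where $D\le At^{-7}$, it is $O_{A,\tau_0}((\log t)^{-1/2})$ by \eqref{eq:EM}. The remaining set of $\tau$ has measure $O_{\tau_0}(1/A)$ by (P2).

Thus every sequence $t\to\infty$ has a subsequence along which $\zeta_t$ converges in $C^1_{loc}((0,1])$ to a curve $\zeta:(0,1]\to\HH$ with
\[
\ddot\zeta=-2\zeta^3,\qquad\zeta(1)=i,\qquad\dot\zeta^2+\zeta^4=\Gamma,\qquad|\Gamma|\le C .
\]
It suffices to prove that $|\zeta(\tau)|\le C/\tau$ and $\Im\zeta(\tau)\ge\tau/2$.

The curve $w=1/\zeta$ lies in the lower half-plane and satisfies $\dot w^2=\Gamma w^4-1$. There is an absolute constant $\delta\in(0,1)$ such that, on every time interval where $|w|\le\delta$, the velocity $\dot w$ stays within $\frac12$ of one of $\pm i$. Suppose that $|w(\tau)|\le\delta/4$. Follow $w$ in the time direction in which $\Im w$ increases. Unless the interval $(0,1]$ ends first, $w$ reaches the real axis within time $2|w(\tau)|$, while staying in $|w|\le\delta$. The end $1$ cannot come first, since $|w(1)|=1$. Therefore $\tau\le2|w(\tau)|$. In all cases $|w(\tau)|\ge\min(\delta/4,\tau/2)$, which is the first bound.

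Write $\zeta=x+iy$. Then $\ddot y=2y^3-6x^2y\le2y$ wherever $y<1$. The function $\varphi(\tau)=\sinh(\sqrt2\tau)/\sinh\sqrt2$ solves $\ddot\varphi=2\varphi$. At both ends of each component of $\{y<1\}$ we have $\liminf(y-\varphi)\ge0$. The maximum principle gives $y\ge\varphi\ge\tau/2$.
\end{proof}

\end{document}
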